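# Polynomial-Time-Delay and Polynomial-Space Enumeration of Extreme Points for Multi-Criteria Matroids and of Supported Solutions for Tractable Tri-Criteria 0/1 Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okamoto & Uno showed that the spanning trees minimizing some convex combination of $k$ cost functions can be enumerated with polynomial-time delay and polynomial space. We strengthen this theorem in two directions. First, with $k$ still part of the input, we enumerate the extreme nondominated cost vectors, one tree for each, with the same guarantees. This implies their theorem. It also holds for matroids, and for matchings when all criteria but one are vertex weights. Second, for $k\le 3$ we extend their theorem to every 0/1 problem over which any linear function can be minimized in polynomial time. This covers the assignment problem, which they left open. For that problem we also exclude polynomial-time delay for $k=4$ under the Strong Exponential Time Hypothesis, and output-polynomial time for unbounded $k$ unless P = NP.

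## 1 Introduction

In multi-criteria optimization several cost functions are minimized at once, so the answer is a list of compromises. The usual way to find a compromise is to minimize a convex combination of the $k$ cost functions. The solutions obtained in this way are called *supported*. The cost vectors that are uniquely optimal for some combination are the extreme nondominated points, or *extreme points* for short. Ehrgott [12] gives the background.

Earlier exact algorithms fall into two groups. The first group lists solutions. Okamoto & Uno [22] enumerate the supported spanning trees with polynomial-time delay and polynomial space, where $k$ is part of the input. They extend this to matroids, submodular systems and non-degenerate linear programs. Könen & Stiglmayr [18] list the supported efficient integer flows in output-polynomial time for fixed $k$.

The second group lists extreme points. Bökler & Mutzel [5] do this in output-polynomial time for fixed $k$, provided the single-criterion problem is polynomially solvable. For matroids, Hausbrandt & Ruzika [16] treat fixed $k$, Bachtler, Fritz & Ruzika [2] treat $k=2$, and Do, Neumann, Neumann & Sutton [10] state a bound containing the factor $k!$. None of the bounds in this group is polynomial in $k$.

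The theorem of Okamoto & Uno has two limitations. One is that its output can be highly redundant. A complete graph on $n$ vertices with constant costs has $n^{n-2}$ supported trees and a single extreme point. We show that the extreme points themselves can be enumerated with polynomial-time delay and polynomial space, again with $k$ part of the input (Theorem 10). The algorithm needs polynomial-time linear optimization and a short list of local directions for all criteria but one. These assumptions hold in all the settings of [22], and we derive the enumeration theorems of [22] as a corollary. They also hold for matchings with one edge criterion and any number of vertex criteria.

The other limitation is that a solution may have only polynomially many neighbors. For this reason Okamoto & Uno left the multi-criteria assignment problem open. We show that for $k\le3$ no assumption on neighbors is needed. The supported solutions of every 0/1 problem with polynomial-time linear optimization can then be enumerated with polynomial-time delay and polynomial space, and so can the supported integer flows in a network with finite capacities (Theorem 15). Arbitrary ties are allowed.

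Two lower bounds complete the answer to their question. With four criteria, the supported assignments cannot be enumerated with polynomial-time delay unless the Strong Exponential Time Hypothesis fails (Theorem 6). With $k$ part of the input, even output-polynomial time is impossible unless P = NP (Theorem 3). Bökler, Ehrgott, Morris & Mutzel [4] proved hardness for the set of *all* nondominated vectors, which is a different enumeration problem.

Section 2 fixes the terminology, and Section 3 proves the lower bounds. Section 4 gives the algorithm for extreme points, and Section 5 the algorithm for three criteria. We close with some open questions.

## 2 Preliminaries

An enumeration algorithm must output each required object exactly once. It has *polynomial-time delay* if the time before the first output, between consecutive outputs and after the last output is polynomial in the input size $L$. It uses *polynomial space* if its working memory is polynomial in $L$. It is *output-polynomial* if its total time is polynomial in $L$ and the number of outputs.

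Let $X\subseteq\mathbb Q^n$ be a finite non-empty set of *solutions*. It is given implicitly, with a known polynomial bound on the encoding length of a solution. The criteria $c_1,\dots,c_k\in\mathbb Q^n$ are the rows of a matrix $C$. Put $\Lambda=\{\lambda\in\mathbb R^k_+:\sum_i\lambda_i=1\}$. The *region* of $x\in X$ is
$$\Lambda(x)=\{\lambda\in\Lambda:\lambda^\top Cx\le\lambda^\top Cx'\text{ for all }x'\in X\},$$
and $x$ is *supported* if its region is non-empty. The *extreme points* are the vertices of $Q=\operatorname{conv}(CX)+\mathbb R^k_+$.

> **Problem:** MC-SUPPORTED
> **Input:** $X$ and $c_1,\dots,c_k$
> **Enumerate:** the supported solutions.

> **Problem:** MC-EXTREME
> **Input:** $X$ and $c_1,\dots,c_k$
> **Enumerate:** the extreme points $y$, each with one solution $x$ such that $Cx=y$.

For spanning trees, MC-SUPPORTED is the problem MC-MCST of [22]. As there, zero weights are allowed, so a supported solution need not be Pareto optimal.

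Our algorithms make the following assumption.

**(O)** Every rational linear function can be minimized over $X$ in polynomial time.

It has two standard consequences.

**(F1)** A sequence of linear functions can be minimized lexicographically over $X$ in polynomial time, by combining them with rapidly decreasing multipliers.

**(F2)** For rational polyhedra defined by inequalities of known polynomial encoding length, separation and linear optimization are polynomially equivalent [15, Theorem 6.4.9]. Assumption (O) provides optimization over $\operatorname{conv}(X)$ and separation for $\Lambda(x)$. Hence we can solve linear programs that involve these sets and further explicit constraints.

We also use a theorem of Capelli & Strozecki.

**Lemma 1 ([6]).** *Suppose a deterministic polynomial-space algorithm enumerates at most $2^{\mathrm{poly}(L)}$ objects. Suppose that at every moment it has made at most $(N+1)q(L)$ steps, where $N$ is the number of outputs so far and $q$ is a known polynomial. Then the same objects can be enumerated with polynomial-time delay and polynomial space.*

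The Strong Exponential Time Hypothesis (SETH) [17] implies that for no $\varepsilon>0$ can satisfiability of CNF formulas $\varphi$ with $\nu$ variables be decided in time $2^{(1-\varepsilon)\nu}\mathrm{poly}(|\varphi|)$.

## 3 Obstacles to Generalization

In the *assignment problem*, $X$ consists of the perfect matchings of a complete bipartite graph, and the costs are non-negative.

It suffices to prove our lower bounds for $s$–$t$ paths in acyclic digraphs with arbitrary costs. Indeed, after subdividing parallel arcs, take a left copy of each vertex except $t$ and a right copy of each vertex except $s$. An arc $(a,b)$ becomes an edge of the same cost from the left copy of $a$ to the right copy of $b$. The two copies of a vertex are joined at cost zero. Since there are no directed cycles, the perfect matchings correspond bijectively to the $s$–$t$ paths, with equal costs. Finally, give the missing edges prohibitive costs and add a large constant to every edge.

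Below, a path always means an $s$–$t$ path. We describe an instance by arc costs that are affine in a parameter ranging over a simplex in $\mathbb R^{k-1}$. The $k$ criteria are the costs at the corners of the simplex.

### 3.1 Many Criteria

Let $H$ be an acyclic digraph whose arc costs are affine in one real parameter $u$. The minimum cost $F(u)$ of a path is concave and piecewise linear. We call $H$ a *selector of order $r$* if $F$ has exactly $2^r$ pieces, each piece belongs to exactly one path, and no other path is ever optimal. We denote these paths by $\pi_1,\dots,\pi_{2^r}$ from left to right. A *decoder* is an affine map over $\mathbb F_2$ from incidence vectors of arc sets to $\mathbb F_2^r$.

The next construction hides a formula behind a few cheap paths. It is similar in spirit to the hardness of polyhedral containment shown by Freund & Orlin [13].

**Lemma 2.** *Let $H$ be a selector of order $r$, let $h_1,\dots,h_p$ be decoders, and let $\varphi$ be a CNF formula on $p$ blocks of $r$ variables. In time polynomial in the size of these data we can construct a path instance with $2p$ criteria, in which the paths through a certain subgraph are called marked, such that:*

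1. *at most $2p\cdot2^r$ unmarked paths are supported;*
2. *a marked path is supported if and only if $(h_1(\pi_{j_1}),\dots,h_p(\pi_{j_p}))$ satisfies $\varphi$ for some $j_1,\dots,j_p$.*

*Proof.* We may assume that $\varphi$ has $m\ge1$ clauses, all non-empty. The breakpoints of $F$ have polynomial encoding length. So, without listing them, we can choose $\delta,R>0$ such that the interior of each piece contains an interval $[u-\delta,u+\delta]$ with $|u|\le R$. Let $U$ be an upper bound for $|F|$ on $[-R,R]$. Put
$$G(u)=\tfrac12\bigl(F(u-\delta)+F(u+\delta)\bigr).$$
Concavity gives $G\le F$, with strict inequality at the breakpoints of $F$.

The parameters are $u_1,\dots,u_p$ and $z_1,\dots,z_p$, subject to $\sum_i z_i=0$. They range over a $(2p-1)$-dimensional simplex that contains all such points with $|u_i|\le R$ and $|z_i|\le2mpU$. The digraph is the parallel composition of $p$ branches and one marked subgraph.

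Branch $i$ consists of two copies of $H$ and one arc, in series. The copies have parameters $u_i-\delta$ and $u_i+\delta$, and their costs are multiplied by $mp/2$. The arc costs $z_i$. Thus the cheapest path in this branch costs $mp\,G(u_i)+z_i$. By the choice of $\delta$, a path that is ever cheapest in the branch uses a pair $(\pi_j,\pi_j)$ or $(\pi_j,\pi_{j+1})$. This proves the first claim.

For a literal whose variable lies in block $i$, take $p$ copies of $H$ in series, with parameters $u_1,\dots,u_p$. In the $i$-th copy, replace each vertex by two vertices which record the running value of the relevant coordinate of $h_i$. This copy is entered at the constant term of that coordinate and left at the value that makes the literal true. The paths of this gadget correspond to the $p$-tuples of paths of $H$ whose decoded assignment satisfies the literal. For a clause, compose the gadgets of its literals in parallel. The marked subgraph is the series composition of the $m$ clause gadgets.

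For every marked path $\pi$ and every parameter value, averaging over the branches gives
$$\min_i\bigl(mp\,G(u_i)+z_i\bigr)\le m\sum_iG(u_i)\le m\sum_iF(u_i)\le\operatorname{cost}(\pi).$$
If $\pi$ is optimal, equality holds throughout. Then no $u_i$ is a breakpoint, so $H$ has a unique optimal path $\pi_{j_i}$ at $u_i$. Moreover, $\pi$ uses the tuple $(\pi_{j_1},\dots,\pi_{j_p})$ in every clause gadget. Hence its decoded assignment satisfies $\varphi$.

Conversely, suppose this tuple decodes to a satisfying assignment. Choose $|u_i|\le R$ with $[u_i-\delta,u_i+\delta]$ inside the piece of $\pi_{j_i}$, so that $G(u_i)=F(u_i)$. Put $z_i=m\sum_lF(u_l)-mpF(u_i)$. Then every branch and the marked subgraph have minimum cost $m\sum_lF(u_l)$, so a marked path is optimal. □

**Theorem 3.** *Unless P = NP, neither MC-SUPPORTED nor MC-EXTREME has an output-polynomial algorithm for the assignment problem when $k$ is part of the input.*

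*Proof.* Two parallel arcs with costs $u$ and $-u$ form a selector of order one. Let each decoder report which arc is used, and apply Lemma 2 to a formula $\varphi$ with $p$ variables. If $\varphi$ is unsatisfiable, there are at most $4p$ supported paths, all unmarked. Otherwise a marked path is supported. Run the supposed algorithm for the time it may need on an instance with $4p$ outputs. The formula is unsatisfiable exactly when the algorithm halts without having output a marked path.

For MC-EXTREME, lower the cost of every marked path by a small $\eta>0$. If $\varphi$ is unsatisfiable, the least excess of a marked path over the best unmarked path is positive. It is the value of a linear program and has polynomial encoding length. So some $\eta$ of polynomial encoding length keeps all marked paths unsupported. If $\varphi$ is satisfiable, then at some parameter value only marked paths are optimal, so some extreme point is attained only by marked paths. The same test applies. □

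### 3.2 Four Criteria

For four criteria we need small selectors of large order. Carstensen [7] proved that a parametric shortest path problem can have superpolynomially many pieces. We include a constructive proof, which adapts the forward-and-backward recursion of Mulmuley & Shah [20].

**Lemma 4.** *For $g\ge1$ we can construct, in time $2^{O(g)}$, an acyclic digraph with integer affine arc costs in which at least $2^{g^2}$ paths are each the unique optimum at some integer $u$.*

*Proof.* Put $B=2^g$ and $q_i=B^{g-i}$. Write an integer $0\le u<B^g$ as $\sum_{i=1}^g d_iq_i$, with digits $0\le d_i<B$.

A *program* is a sequence of moves and charges acting on one integer register $b$. A *move* has a sign $\sigma=\pm1$. It chooses $d\in\{0,\dots,B-1\}$, adds $\sigma d$ to the register, and pays an affine function of $u$ that depends on $d$. A *charge* pays a fixed multiple of the current value of $b^2$.

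Put $\ell_i=5^{i-1}$ and $R_i=(\ell_g-\ell_i)B$. For $i=1,\dots,g$ we construct programs $A_i^\sigma$ with $\ell_i$ moves and the following property.

$(*)$ For every integer $0\le u<B^g$ and every initial value $|b|\le R_i$, the cheapest run is unique, it adds $\sigma d_i$ to the register, and its cost does not depend on $b$.

Let $K=15g\,\ell_g^2B^{g+2}$. For $j<i$, the block $M_j(\gamma)$ charges $-\gamma b^2$, calls $A_j^+$, charges $\gamma b^2$, and calls $A_j^-$. The costs of both calls are multiplied by $K$. The program $A_i^\sigma$ consists of:

1. the blocks $M_j(-\sigma q_j)$ for $j<i$;
2. a move of sign $\sigma$ that pays $q_id(d+1)-(2u+1)d$;
3. the blocks $M_j(\sigma q_j)$ for $j<i$.

It has $1+4\sum_{j<i}\ell_j=\ell_i$ moves. Each call of $A_j^\pm$ starts with $|b|\le R_i+(\ell_i-\ell_j)B=R_j$, so $(*)$ applies to it.

The register never exceeds $\ell_gB$ in absolute value, so the payments outside the calls total less than $K/2$ in absolute value. The minimum cost of a call does not depend on the register, and any other run of that call costs at least $K$ more. Hence a cheapest run of $A_i^\sigma$ uses the cheapest run in every call.

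In such a run, $M_j(\gamma)$ restores the register and costs $\gamma(2bd_j+d_j^2)$ plus a term independent of $b$. If step 2 chooses $d$, the total cost is therefore
$$q_id(d+1)-(2\rho+1)d,\qquad\text{where }\rho=u-\sum_{j<i}d_jq_j,$$
plus a term independent of $b$ and $d$. Passing from $d-1$ to $d$ changes this by $2q_id-2\rho-1$. That is negative for $d\le d_i$ and positive for $d>d_i$, which proves $(*)$.

The runs of $A_i^+$ from $b=0$ are the paths of a layered digraph whose vertices record the position in the program and the register value. Join its last layer to a sink, and compose these digraphs in series for $i=1,\dots,g$. The result has $2^{O(g)}$ arcs and coefficients of $O(g^3)$ bits. For each of the $B^g$ values of $u$, the optimal path is unique and determines all digits of $u$. □

This digraph may have many further pieces. We therefore keep exactly $2^r$ pieces and hash them onto the truth assignments. The covering by translates in the proof is the device of Lautemann [19].

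**Lemma 5.** *In time $2^{r+O(\sqrt r)}$ we can construct a selector of order $r$ and size $2^{O(\sqrt r)}$, together with $r$ decoders, such that every vector of $\mathbb F_2^r$ is the image of some $\pi_j$ under one of the decoders.*

*Proof.* Apply Lemma 4 with $g=\lceil\sqrt r\rceil$, and number the arcs $1,\dots,E$. Let $A$ be the sum of the absolute values of their slopes, and put $M=A+2$. Multiply all costs by $M^{E+1}$ and add $M^e$ to the cost of arc $e$. Unique optima at integers remain unique, and distinct paths now have distinct intercepts.

No three paths tie at any $u$. Otherwise their original slopes $\alpha,\alpha',\alpha''$ are pairwise distinct. Multiply their costs by $\alpha'-\alpha''$, $\alpha''-\alpha$ and $\alpha-\alpha'$, and add. This gives $\sum_e\gamma_eM^e\equiv0\pmod{M^{E+1}}$, where $\gamma$ is the same combination of their incidence vectors. Since $|\gamma_e|\le A<M$, we get $\gamma=0$. Then three distinct 0/1 vectors are collinear, which is impossible.

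Thus each piece belongs to one path, and no other path is ever optimal. List the first $2^r-1$ pieces from the left, finding each right endpoint by (F2) and the next path by (F1). Choose $\beta$ in the interior of the last listed piece. Add an arc from $s$ to $t$ with cost $F(\beta)-A'(u-\beta)$, where $A'$ exceeds the absolute slope of every path. This arc is the unique optimum for $u>\beta$ and is not optimal for $u<\beta$. We obtain a selector of order $r$.

Next we choose $r$ linear forms over $\mathbb F_2$ in turn. Each will separate at least half of the pairs $\{\pi_j,\pi_{j'}\}$ on which the earlier forms agree. Fix its coefficients in order. Given the coefficients before $e$, a pair whose last differing coordinate is $e$ is separated by exactly one value of coefficient $e$. We choose the value that separates more of these pairs. The counts are found in time $2^{r+O(\sqrt r)}$ by grouping the paths according to the earlier forms and the coordinates after $e$.

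At the end fewer than $2^{r-1}$ pairs collide, so the image $T\subseteq\mathbb F_2^r$ of the paths has more than $2^{r-1}$ elements. By averaging, some translate of $T$ covers more than half of any given non-empty set. The best translate is found in time $2^r\mathrm{poly}(r)$ by the fast Walsh–Hadamard transform. Hence $r$ greedily chosen translates cover $\mathbb F_2^r$, and they define the decoders. □

**Theorem 6.** *Assume SETH. For no $\varepsilon>0$ can the $N$ supported solutions of the assignment problem with four criteria be enumerated in time $N^{2-\varepsilon}\mathrm{poly}(L)$. In particular, polynomial-time delay is impossible, even with unlimited space.*

*Proof.* We may assume $\varepsilon\le1$. Let $\varphi$ have $2r$ variables. Apply Lemma 2 with $p=2$ to the selector of Lemma 5 and to each of the $r^2$ pairs of decoders. The formula is satisfiable exactly when one of these instances has a supported marked path. Test each instance as in Theorem 3, allowing the time for $4\cdot2^r$ outputs. The total time is $2^{(2-\varepsilon)r+O(\sqrt r)}\mathrm{poly}(|\varphi|)$, which contradicts SETH. □

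## 4 The Proposed Algorithm for Extreme Points

By Theorem 3, assumption (O) alone is not enough when $k$ is unbounded, unless P = NP. In this section $X$ is the vertex set of the polytope $P=\operatorname{conv}(X)$, as is automatic for 0/1 problems. Let $C'$ be the matrix with rows $c_2,\dots,c_k$. Besides (O), we assume the following.

**(D)** Given $x\in X$, we can compute in polynomial time a set $D(x)\subseteq\mathbb Q^{k-1}$ such that, for every neighbor $x'$ of $x$ on $P$, the vector $C'(x'-x)$ is zero or a positive multiple of a member of $D(x)$.

Nothing is required of $c_1$.

Condition (D) holds for all criteria whenever the edge directions of $P$ at $x$ belong to a list computable in polynomial time. For spanning trees, matroids and submodular base polytopes these directions are differences of two unit vectors. For a non-degenerate linear program they are given by the pivots.

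Condition (D) can also hold when $x$ has exponentially many neighbors. Let $X$ consist of the matchings, or the maximum matchings, of a graph. Suppose each of $c_2,\dots,c_k$ sums vertex weights over the covered vertices. Adjacent matchings differ in one alternating path or cycle [9], so their covered sets differ in at most two vertices. Thus quadratically many vectors suffice for $D(x)$.

We apply the reverse search of Avis & Fukuda [1] to the graph of $Q$, whereas [22] searches a subgraph of the graph of $P$. The point is that a single solution attaining an extreme point is enough to find all adjacent extreme points.

**Lemma 7.** *Given an extreme point $y$ and $x\in X$ with $Cx=y$, we can compute generators of $K_y=\operatorname{cone}(Q-y)$ in polynomial time.*

*Proof.* The cone $K_y$ is generated by the unit vectors $e_1,\dots,e_k$ and the vectors $C(x'-x)$ for the neighbors $x'$ of $x$. If $C'(x'-x)=0$, then $C(x'-x)$ is a non-negative multiple of $e_1$, because $y$ is a vertex of $Q$.

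For each non-zero $d\in D(x)$, consider the possibly degenerate polygon
$$\Pi_d=\{(t,s):t\ge0,\ y+(s,td)\in CP\}.$$
Its lowest point with $t=0$ is the origin. Its vertices have polynomial encoding length, so we can choose $\varepsilon>0$ below every positive $t$-coordinate of a vertex.

Use (F2) to minimize $s$ over $\Pi_d$ subject to $t=\varepsilon$. If this is infeasible, then $\Pi_d$ has no point with $t>0$, and we discard $d$. Otherwise let $s_d$ be the minimum and put $g_d=(s_d,\varepsilon d)\in K_y$.

The lower boundary of $\Pi_d$ is convex, and it is linear on $[0,\varepsilon]$. Hence every $(t,s)\in\Pi_d$ satisfies $s\ge ts_d/\varepsilon$, so $(s,td)$ is a non-negative combination of $g_d$ and $e_1$. By (D), this accounts for all remaining neighbors. Thus the vectors $g_d$ and the unit vectors generate $K_y$. □

The edge test in the next proof is the one Fukuda [14] uses for Minkowski sums.

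**Lemma 8.** *Given $y$ and $x$ as above, we can list in polynomial time all vertices of $Q$ adjacent to $y$, each with a solution attaining it.*

*Proof.* The cone $K_y$ is pointed, and its extreme rays correspond to the edges of $Q$ at $y$. A generator $g$ spans an extreme ray if and only if some $\lambda\in\mathbb R^k$ satisfies
$$\lambda^\top g=0,\qquad\lambda^\top g'\ge1\ \text{ for all generators }g'\text{ that are not positive multiples of }g.$$
This is a linear program of polynomial size. If it is feasible, the edge in direction $g$ is the face of $Q$ on which $\lambda$ is minimized.

If $g$ is a positive multiple of a unit vector, this edge is unbounded and we skip it. Otherwise all entries of $\lambda$ are positive, so the edge is bounded and lies in $CP$. Use (F1) to minimize first $\lambda^\top Cx'$ and then $-g^\top Cx'$ over $x'\in X$. The resulting $Cx'$ is the other end of the edge. □

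The root is the lexicographically smallest point $y_0$ of $CX$. It is a vertex of $Q$ and is found by (F1). The parent of any other extreme point is its lexicographically smallest neighbor. This definition does not depend on the solutions that represent the points.

**Lemma 9.** *The parent relation defines a tree on the extreme points, rooted at $y_0$.*

*Proof.* Let $y\ne y_0$ be an extreme point. The vector $y_0-y\in K_y$ is lexicographically negative, so some extreme ray of $K_y$ is lexicographically negative. This ray is not spanned by a unit vector. By the proof of Lemma 8, it leads to a neighbor smaller than $y$. Hence taking parents strictly decreases the point until $y_0$ is reached. □

The children of $y$ are its neighbors whose parent is $y$. By Lemma 8 we can compute and sort them in polynomial time. We traverse the tree depth first without a stack: on leaving a point, we recompute its parent and its next sibling. Only the current point, one solution attaining it, and the parity of its depth are kept between moves.

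Following Nakano & Uno [21], we output a point on entry if its depth is even and on exit if its depth is odd. Then a constant number of moves separates consecutive outputs. This proves our first main result.

**Theorem 10.** *Under (O) and (D), MC-EXTREME can be solved with polynomial-time delay and polynomial space, with $k$ part of the input. This applies to:*

- *spanning trees, bases of a matroid given by an independence oracle, submodular base polytopes given by a value oracle, and bounded non-degenerate linear programs, all with arbitrary linear criteria;*
- *matchings with one arbitrary edge criterion and any number of vertex criteria.*

The enumeration theorems of Okamoto & Uno are special cases.

**Corollary 11 (cf. [22, Theorems 5 and 6]).** *For the problems in the first item of Theorem 10, MC-SUPPORTED can be solved with polynomial-time delay and polynomial space.*

*Proof.* Apply Theorem 10 to the $2kn$ criteria $c_i\pm\varepsilon e_j$, where $e_j$ now ranges over the unit vectors of $\mathbb R^n$. Their convex hull $W_\varepsilon$ is the $\varepsilon$-neighborhood of $W=\operatorname{conv}\{c_1,\dots,c_k\}$ in the $\ell_1$-norm. Distinct solutions now have distinct cost vectors. So the extreme points correspond bijectively to the solutions that uniquely minimize some $w\in W_\varepsilon$.

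If $x$ minimizes $w\in W$, add to $w$ a small multiple of a function minimized only at the vertex $x$. This shows that $x$ is output.

If $x$ is not supported, then $\max_{\lambda\in\Lambda}\min_{x'\in X}\lambda^\top C(x'-x)$ is negative. It is the value of a linear program and has polynomial encoding length, so it is at most $-\gamma$ for a known $\gamma=2^{-\mathrm{poly}(L)}$. Choose $\varepsilon$ with $\varepsilon\|x'-x\|_\infty<\gamma$ for all solutions $x,x'$. Then $x$ minimizes no $w\in W_\varepsilon$ and is not output. □

## 5 Generalization beyond Matroids for Three Criteria

We now drop (D) and take $k=3$. Fewer criteria are handled by repeating one. We allow any non-empty $X\subseteq\{0,\dots,2^b-1\}^n$, with $b$ polynomial in $L$, under the following assumption.

**(B)** For every box with integer bounds, we can in polynomial time minimize a linear function over the solutions in the box, or find that there are none.

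For 0/1 problems, (B) follows from (O) by large penalties on the fixed coordinates. It also holds for integer flows with finite capacities.

Let $f(\lambda)=\min_{x\in X}\lambda^\top Cx$. The bounded faces of the polyhedron $\{(\lambda,t):\lambda\in\Lambda,\ t\le f(\lambda)\}$ project to a subdivision of the triangle $\Lambda$ into convex *cells*, *edges* and *vertices*. Every non-empty region is a face of this subdivision, and every cell is a region. Solutions whose region is the same cell have the same cost vector. Two cells share at most one edge and at most two vertices.

A cell may have exponentially many vertices and exponentially many solutions. So we cannot afford to list all optimal solutions at every vertex and discard the repetitions. Instead, we visit the vertices in a suitable order and prune the search at each of them. The traversal is related to the topological sweep of Edelsbrunner & Guibas [11] and to the memoryless traversal of de Berg, van Kreveld, van Oostrum & Overmars [3].

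The coordinates of the vertices have denominators at most some known $\Delta=2^{\mathrm{poly}(L)}$. We draw $\Lambda$ with abscissa $\lambda_2+\lambda_3/(2\Delta^2)$ and ordinate $\lambda_3$. Then distinct vertices have distinct abscissae, and no edge is vertical. Direct all edges from left to right.

The root is the leftmost corner of $\Lambda$. Any other vertex belongs to a cell that extends to its left, so it has an incoming edge. Its *parent edge* is its highest incoming edge. These edges form a spanning tree. We traverse it depth first, inspecting the outgoing edges of each vertex from the lowest to the highest. A vertex *owns* a solution if it is the leftmost point of the region of that solution.

**Lemma 12.** *In polynomial time we can compute the owner of a supported solution, the parent edge of a vertex, its lowest outgoing edge, and the outgoing edge that follows a given one. We can also detect when the requested edge does not exist.*

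*Proof.* The owner is found by (F2).

Let $q\in\Lambda$. Unless $q$ lies on the upper boundary of $\Lambda$, the points just above $q$ lie in the interior of one cell. We find a solution with this region by (F1), minimizing first for the weight $q$ and then for the upward direction. The cell below $q$ is found likewise. If $q$ lies in the relative interior of an edge, that edge is the intersection of these two cells, or of one cell and a side of $\Lambda$. Its endpoints are then found by (F2). So it suffices to find one inner point of each requested edge.

For a vertex $v$, let $\ell^-$ and $\ell^+$ be vertical lines to its left and right, closer to $v$ than any gap between abscissae of vertices. A distance of polynomial encoding length suffices.

- The parent edge crosses $\ell^-$ at the bottom of the cell above $v$, or at the top of $\Lambda$ if there is no such cell.
- The lowest outgoing edge crosses $\ell^+$ at the top of the cell below $v$, or at the bottom of $\Lambda$ if there is no such cell.
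- If an outgoing edge crosses $\ell^+$ at $q$, the next crossing is at the top of the cell above $q$. The edge there is the next outgoing edge exactly when its left endpoint is $v$.

These crossings are found by (F2). The requested edge does not exist if the line misses $\Lambda$, or if in the last case there is no cell above $q$. □

Thus the traversal needs no stack. On leaving a vertex, we recompute its parent edge and continue with the edge that follows it.

**Lemma 13.** *If a face contains a vertex $v$, then the leftmost vertex of the face is first visited no later than $v$.*

*Proof.* The boundary of the face contains a directed path from its leftmost vertex to $v$. So it suffices to show that $u$ is visited before $v$ for every edge $(u,v)$.

This is clear if $u$ is an ancestor of $v$. Also, $v$ is not an ancestor of $u$, since it lies to the right of $u$. In the remaining case let $w$ be their lowest common ancestor. Consider the tree path from $w$ to $v$, and the tree path from $w$ to $u$ extended by $(u,v)$. Both run from left to right, and they meet only at their ends. The first is higher near $v$, by the choice of the parent edge, so it is also higher near $w$. Therefore the subtree containing $u$ is explored first. □

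When a vertex $v$ is first visited, we list the solutions it owns. Let $X_v$ be the set of solutions that are optimal for the weight $v$. Starting from $\{0,\dots,2^b-1\}^n$, we treat a box $I$ recursively.

1. If $X_v\cap I$ is empty, return.
2. If all members of $X_v\cap I$ have the same cost vector and $v$ does not own them, return.
3. If $I$ is a single point, output it. Otherwise *split* $I$ by fixing the next binary digit, most significant digits first, and treat both halves.

Step 1 compares the minimum over the box with $f(v)$. For step 2, we minimize and maximize each criterion over $X_v\cap I$ by (B) and (F1). We then test the ownership of one member, since ownership depends only on the cost vector.

Each box takes polynomial time, and the recursion has depth at most $nb$. Exactly the solutions owned by $v$ are output. Hence the whole algorithm outputs each supported solution once and uses polynomial space.

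It remains to bound the work that yields no output. The last step of the proof uses the charging argument of Chiba & Nishizeki [8].

**Lemma 14.** *At any moment, if $N$ solutions have been output, the algorithm has inspected at most $6N$ edges and treated $O(nb(N+1))$ boxes.*

*Proof.* Call a vertex *finished* if its listing has ended. Let $S$ be the set of cells whose leftmost vertex is finished. For a cell $\Phi$, let $\mu(\Phi)\ge1$ be the number of solutions with region $\Phi$. Then
$$|S|\le\sum_{\Phi\in S}\mu(\Phi)\le N.$$

Every inspected edge starts at a finished vertex, so by Lemma 13 its incident cells belong to $S$. The adjacency graph of these cells is simple and planar, so at most $3|S|$ inspected edges are interior. A cell has at most one edge on each side of $\Lambda$, so at most $3|S|$ inspected edges lie on the boundary. Hence at most $6N$ edges have been inspected, and at most $6N+1$ vertices visited.

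Fix a visited vertex $v$, and let $O_v$ be the set of solutions output there so far. Call a member of $X_v$ *old* if $v$ does not own it. By Lemma 13, all old solutions were output before $v$ was visited. Their regions are edges ending at $v$ or cells in $S$. Among these cells, if there are any, let $\Phi_v$ be one with the largest $\mu$. Let $Z_v$ consist of the old solutions whose region is not $\Phi_v$, or of all old solutions if there is no such cell.

Consider a box that was split at $v$ and whose treatment is complete. If it contains a solution owned by $v$, then it meets $O_v$. Otherwise, since it passed step 2, it contains old solutions with two different cost vectors, and so it meets $Z_v$. A solution lies in at most $nb$ split boxes, and at most $nb$ split boxes are incomplete. Thus the number of boxes treated at $v$ is
$$O\bigl(nb\,(1+|O_v|+|Z_v|)\bigr).$$

Since $\sum_v|O_v|=N$, it suffices to show that $\sum_v|Z_v|=O(N)$. A solution whose region is an edge is old only at the right endpoint of that edge. Such solutions contribute at most $N$.

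For the others, form a multigraph on $S$. For each visited $v$, join $\Phi_v$ to every other cell $\Phi$ that is the region of an old solution at $v$. The contribution of $\Phi$ to $|Z_v|$ is
$$\mu(\Phi)=\min\{\mu(\Phi),\mu(\Phi_v)\}.$$
The multigraph is planar, because it is a minor of the planar incidence graph of cells and vertices, obtained by contracting each $v$ into $\Phi_v$. Its edge multiplicities are at most two, because two cells share at most two vertices.

A simple planar graph can be oriented with out-degree at most five, so the multigraph can be oriented with out-degree at most ten. Charge the contribution of each of its edges to the tail. The total is at most $10\sum_{\Phi\in S}\mu(\Phi)\le10N$. □

By Lemmas 12 and 14, the running time up to any moment is at most $(N+1)\,\mathrm{poly}(L)$. There are at most $2^{nb}$ solutions, so Lemma 1 yields our second main result.

**Theorem 15.** *Under (B), MC-SUPPORTED with at most three criteria can be solved with polynomial-time delay and polynomial space. This applies to every 0/1 problem satisfying (O), including assignments, matchings in general graphs, arborescences and matroid intersection. It also applies to integer flows with finite capacities.*

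By Theorem 6, three cannot be replaced by four unless SETH fails.

## 6 Concluding Remark

For spanning trees and matroids, the extreme points can be enumerated with the same guarantees as the supported solutions, for any number of criteria. For the assignment problem with a fixed number $k$ of criteria, and under SETH, the supported solutions can be enumerated with polynomial-time delay and polynomial space exactly when $k\le3$.

Theorem 10 allows one edge criterion for matchings alongside arbitrarily many vertex criteria. We do not know whether two edge criteria can be allowed.

Both of our algorithms rely on linear programming, and we have not tried to minimize the degree of the delay. In particular, the question of Okamoto & Uno about strongly polynomial bounds is not answered here.
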